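# Mesh-uniform spectral bounds for block triangular preconditioning of a transport-constrained optimization problem at regular iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benzi, Haber and Taralli preconditioned the Gauss–Newton systems of an optimal transport problem by perturbing the singular Hessian block with a parameter $\gamma$. For a fixed grid and exact Schur complement solves, they proved that the eigenvalues tend to $1$ and $\frac12(1\pm\sqrt3\,i)$ as $\gamma\to0^+$. We make this theorem quantitative and uniform, and we remove the exact solves. We assume that the current density is bounded above and away from zero, the velocity is Lipschitz, the Courant number is bounded, and the time step is small relative to the inverse Lipschitz constant. The cluster radius is then $O(\gamma/(\alpha h^{d+2}))$, where $h$ is the mesh size, $d$ the dimension and $\alpha$ the regularization parameter. This scale is sharp on fine grids with time step proportional to $h$. We construct a Schur complement approximation that needs two time sweeps and two FFTs. With it, and with $\gamma$ below a fixed multiple of $\alpha h^{d+2}$, GMRES converges in a weighted norm at a rate independent of the grid, $\alpha$ and $\gamma$. For bounded $\alpha$ and time step proportional to $h$, a variant has cost linear in the number of unknowns.

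**Key words.** saddle point problems, hyperbolic constraints, optimal transport, Schur complement, GMRES, optimal complexity

**AMS subject classifications.** Primary 65F08, 65F10. Secondary 49M15, 65M06.

## 1. Introduction

This paper concerns the linear systems produced by the Gauss–Newton method when a density is steered towards a target by a velocity field. The problem is a relaxed form of the Benamou–Brenier formulation of optimal transport [1] and serves as a model for image registration. Since the density is observed only at the final time, the leading block of the saddle point matrix is highly singular.

Benzi, Haber and Taralli [2] use a block triangular preconditioner in which the zero diagonal entries of this block are replaced by $\gamma>0$. Their main result [2, Theorem 5.2] says that the preconditioned eigenvalues tend to $1$, $\omega=\frac12(1+\sqrt3\,i)$ and $\bar\omega$ as $\gamma\to0^+$. The grid is fixed in this limit, no rate is given, and the perturbed Schur complement $S$ must be inverted exactly. Moreover, $S$ becomes ill-conditioned in the same limit. The inner solver tested in [2] does not scale, and finding one that does is left open there.

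Several authors have returned to this problem. Simoncini [13] eliminates the control and studies preconditioners for the reduced system. Herzog, Pearson and Stoll [9] keep the perturbation and, for a closely related objective, approximate $S$ by a matching strategy. They prove the lower eigenvalue bound $\frac12$ for an idealized version of the approximation, and examine the largest eigenvalue numerically. Facca, Todeschi, Natale and Benzi [7] observe nearly linear scaling in experiments with an interior point formulation. General bounds for inexact block preconditioners, such as [4, 5, 10], are expressed through the quality of the block approximations, which remains to be established in each application. We know of no earlier proof of a convergence rate for the systems of [2] that is uniform in the grid and the regularization parameter and uses an inexpensive preconditioner.

We prove the following under the regularity assumptions (A1)–(A3) of section 2.2.

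1. With exact solves, the cluster radius is at most $\frac43\gamma/\gamma_0$, where $\gamma_0$ is an explicit multiple of $\alpha h^{d+2}$. For a range of grids that includes all fine grids with time step proportional to $h$, this scale is sharp at every admissible iterate.
2. For $\gamma<\gamma_0$, an explicit and inexpensive approximation of $S$ keeps the nonreal eigenvalues within $7\gamma/\gamma_0$ of $\omega$ and $\bar\omega$. For $\gamma\le10^{-4}\gamma_0$, GMRES converges in a weighted norm at a rate independent of the grid, $\alpha$ and $\gamma$.
3. For $\alpha=O(h^{-2})$, the weighted residual can be reduced by a factor $\varepsilon$ in $O((n+\log N)N\log\varepsilon^{-1})$ operations, all inner solves included. Here $n$ is the number of time steps and $N$ the number of spatial grid points.

Some ingredients have precedents. Approximating a Schur complement by a product of forward and adjoint operators is familiar from Rees, Dollar and Wathen [11]. A zero-velocity approximation was used by Brunn et al. [6] to precondition a reduced Hessian in image registration; they report that it deteriorates for small regularization parameters. We set the velocity to zero only in one final-time block, and prove that this is harmless uniformly in $\alpha$. The proof uses a discrete commutator estimate in the spirit of Friedrichs' lemma [8]. Our use of an indefinite inner product for saddle point matrices follows [3].

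Section 2 introduces the discrete problem and the assumptions. Section 3 defines the preconditioner, proves the main result (Theorem 3.7), and bounds the cost (Theorem 3.10). Section 4 discusses the scope of the results.

## 2. The problem with hyperbolic constraint

### 2.1. Formulation and discretization

The problem of [2, section 4] is

$$\min_{u,m}\ \frac12\|u(T,\cdot)-u_T\|_{L^2}^2+\frac{\alpha T}{2}\int_0^T\!\!\int_\Omega u|m|^2\,dx\,dt\quad\text{s.t.}\quad u_t+\nabla\cdot(um)=0,\quad u(0,\cdot)=u_0,$$

with periodic boundary conditions. We keep the implicit Lax–Friedrichs discretization of [2], but allow any dimension $d$ in place of $d=2$. There are $n$ time steps of length $\tau=T/n$, and $N=n_x^d$ points on a periodic grid of spacing $h$.

Inner products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|$ are Euclidean, and $\preceq$ is the semidefinite order. A grid function is identified with the diagonal matrix that multiplies by it. Scalar operators act componentwise on vector fields. With $\mathsf T_e$ the shift by $he$, $e\in\mathbb Z^d$, put

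$$D_j=\frac{\mathsf T_{e_j}-\mathsf T_{-e_j}}{2h},\qquad \nabla=(D_1;\dots;D_d),\qquad M=\frac1{2d}\sum_{j=1}^d(\mathsf T_{e_j}+\mathsf T_{-e_j}),\qquad \Lambda=I-M^2 .$$

Let $(u^k,m^k)$, $1\le k\le n$, be the current iterate. The Jacobian $A$ of the constraint with respect to the density is block lower bidiagonal, with subdiagonal blocks $-M$ and diagonal blocks

$$C_k=I+\tau\sum_jD_jm_j^k .$$

The Jacobian $G$ with respect to the velocity and the regularization matrix $W$ are block diagonal, with blocks

$$G_kv=-\tau\nabla^\top(u^kv),\qquad W_kv=\alpha T\tau h^d\,u^kv .$$

Put $V=\tau h^d$ and $n_z=(n-1)N$, and split $\mathbb R^{nN}=\mathbb R^{n_z}\times\mathbb R^N$. The Gauss–Newton matrix [2, (5.2)] is

$$\mathcal H=\begin{pmatrix}0&0&B_1^\top\\0&A_{22}&B_2^\top\\B_1&B_2&0\end{pmatrix},\tag{2.1}$$

where

$$A_{22}=\begin{pmatrix}h^dI_N&0\\0&W\end{pmatrix},\qquad B_1=VA\begin{pmatrix}I_{n_z}\\0\end{pmatrix},\qquad B_2=V\left(A\begin{pmatrix}0\\I_N\end{pmatrix}\ \ G\right).$$

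We write $B=(B_1\ B_2)$.

### 2.2. Assumptions on the iterate

Throughout, we assume the following for all $i,j,k$ and all grid points $x$.

- **(A1)** $0<u_-\le u^k(x)\le u_+$.
- **(A2)** $|m_j^k(x+he_i)-m_j^k(x)|\le Lh$ and $\tau|m^k(x)|\le\nu h$.
- **(A3)** $n\ge\max(2,3\ell)$, where $\ell=dLT$.

The Courant number $\nu$ need not be small. The density may be discontinuous, no regularity in time is required, and the iterate need not satisfy the constraint. A constant is called *uniform* if it depends only on $d$, $\ell$, $\nu$ and $u_+/u_-$. We set $\eta=\ell/n=dL\tau\le\frac13$.

### 2.3. Stability estimates

The symbol of $M$ is $\frac1d\sum_j\cos\theta_j$. By the Cauchy–Schwarz inequality, the symbol of $\Lambda$ is at least $\frac1d\sum_j\sin^2\theta_j$. Hence $0\preceq\Lambda\preceq I$ and

$$h^2\|\nabla v\|^2\le d\langle\Lambda v,v\rangle,\qquad h^2\|\nabla^\top g\|^2\le d\langle\Lambda g,g\rangle.\tag{2.2}$$

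Write $C_k^\top=I-X_k$ with $X_k=\tau\sum_jm_j^kD_j$. On vector fields define

$$(Y_kg)_i=\tau\sum_j[D_i,m_j^k]g_j,\qquad \mathcal X_k=X_k+Y_k,$$

where the brackets denote the commutator. Since the $D_j$ commute,

$$\nabla X_k=\mathcal X_k\nabla.\tag{2.3}$$

By (A2), $\|[D_i,m_j^k]\|\le L$. As $D_j$ is skew-symmetric,

$$|\langle m_j^kD_jv,v\rangle|=\tfrac12|\langle[D_j,m_j^k]v,v\rangle|\le\tfrac L2\|v\|^2.\tag{2.4}$$

Consequently,

$$|\langle X_kv,v\rangle|\le\tfrac\eta2\|v\|^2,\qquad \|Y_k\|\le\eta,\qquad \|X_kv\|\le\nu h\|\nabla v\|.\tag{2.5}$$

The symmetric parts of $C_k$ and $I-\mathcal X_k$ are thus bounded below by $1-\eta/2$ and $1-3\eta/2$. Since $(1-x)^{-1}\le e^{2x}$ on $[0,\frac12]$,

$$\|C_k^{-1}\|\le e^{\eta},\qquad\|(I-\mathcal X_k)^{-1}\|\le e^{3\eta}.\tag{2.6}$$

In particular, $A$ is nonsingular.

## 3. The preconditioner

Let $A_p=\operatorname{diag}(\gamma I,A_{22})$ and $S=BA_p^{-1}B^\top$. We study the preconditioner $\mathcal P$ of [2] and a variant $\widehat{\mathcal P}$:

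$$\mathcal P=\begin{pmatrix}A_p&B^\top\\0&-S\end{pmatrix},\qquad \widehat{\mathcal P}=\begin{pmatrix}A_p&B^\top\\0&-\widehat S\end{pmatrix}.$$

To define $\widehat S$, factor the forward operator out of $S$:

$$S=V^2A\left[\begin{pmatrix}\gamma^{-1}I&0\\0&0\end{pmatrix}+Z\right]A^\top,\tag{3.1}$$

$$Z=\begin{pmatrix}0&0\\0&h^{-d}I\end{pmatrix}+A^{-1}GW^{-1}G^\top A^{-\top}=:\begin{pmatrix}Z_{11}&Z_{12}\\Z_{21}&\Sigma\end{pmatrix}.$$

The adjoint equation $A^\top p=f$ reads $C_k^\top p^k=Mp^{k+1}+f^k$, with $p^{n+1}=0$. In terms of its solution,

$$f^\top Zf=h^{-d}\Big(\|f^n\|^2+\frac1{\alpha n}\sum_{k=1}^n\langle u^k\nabla p^k,\nabla p^k\rangle\Big).\tag{3.2}$$

For small $\gamma$, the block of $Z$ that matters in (3.1) is the $N\times N$ matrix $\Sigma$. We therefore take

$$\widehat S=V^2A\begin{pmatrix}\gamma^{-1}I&0\\0&\widehat\Sigma\end{pmatrix}A^\top,\tag{3.3}$$

with

$$\widehat\Sigma=h^{-d}\Big(I+\frac{c_+u_+}{\alpha}K\Big),\qquad K=\nabla^\top(I+n\Lambda)^{-1}\nabla,\qquad c_+=16e^{12\ell}.\tag{3.4}$$

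The factor $(I+n\Lambda)^{-1}$ accounts for the numerical diffusion accumulated over $n$ steps. The matrix $\widehat\Sigma$ is diagonal in the Fourier basis. Applying $\widehat S^{-1}$ thus takes one solve with $A$, one with $A^\top$, and two spatial FFTs, whatever the value of $\gamma$.

### 3.1. Spectral properties of the preconditioned matrices

The three lemmas of this subsection are algebraic. Let $\Phi\Phi^\top$ be a factorization of the Schur block in use, $S$ or $\widehat S$. Put

$$\mathcal D=\operatorname{diag}(A_p^{1/2},\Phi),\qquad F=(F_1\ F_2)=\Phi^{-1}BA_p^{-1/2}.$$

Multiplication by $\mathcal D^{-1}$ on the left and $\mathcal D^{-\top}$ on the right turns the preconditioner into $\left(\begin{smallmatrix}I&F^\top\\0&-I\end{smallmatrix}\right)$, which is its own inverse. Hence the right-preconditioned matrix equals $\mathcal D\mathcal T\mathcal D^{-1}$, where

$$\mathcal T=\begin{pmatrix}0&0&-F_1^\top\\0&I&0\\F_1&F_2&FF^\top\end{pmatrix}.\tag{3.5}$$

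Vectors with zero middle block form an invariant subspace, on which $\mathcal T$ acts as

$$\mathcal T_0=\begin{pmatrix}0&-F_1^\top\\F_1&FF^\top\end{pmatrix}.$$

The remaining eigenvalues equal $1$. The first lemma makes the quadratic equation [2, (5.13)] explicit.

**Lemma 3.1.** *Let $\zeta_1,\dots,\zeta_{n_z}\ge0$ be the eigenvalues of $Z_s=Z_{11}-Z_{12}\Sigma^{-1}Z_{21}$. The eigenvalues of $\mathcal H\mathcal P^{-1}$ other than $1$ are the $2n_z$ roots of*

$$\lambda^2-\lambda+(1+\gamma\zeta_j)^{-1}=0,\qquad 1\le j\le n_z .$$

*Let $\varrho(\gamma)$ be the largest distance from an eigenvalue to $\{1,\omega,\bar\omega\}$, and let $t=\gamma\|Z_s\|$. Then*

$$\frac12\,\frac t{1+t}\le\varrho(\gamma)\le\frac43\,\frac t{1+t}.$$

*If $t>3$, there is an eigenvalue in $(0,2/t)$.*

*Proof.* Here $FF^\top=I$. Block inversion in (3.1) gives $F_1^\top F_1=\gamma^{-1}B_1^\top S^{-1}B_1=(I+\gamma Z_s)^{-1}$. The singular value decomposition of $F_1$ splits $\mathcal T_0$ into an identity and blocks $\left(\begin{smallmatrix}0&-s\\s&1\end{smallmatrix}\right)$ with $s^2=(1+\gamma\zeta_j)^{-1}$. This proves the first claim.

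If $s^2\ge\frac14$, the root with nonnegative imaginary part satisfies $|\lambda-1|=s\ge\frac12$ and

$$|\lambda-\omega|=\frac{2(1-s^2)}{\sqrt3+\sqrt{4s^2-1}}\in\Big[\frac{1-s^2}{\sqrt3},\frac{2(1-s^2)}{\sqrt3}\Big].$$

If $s^2<\frac14$, both roots lie in $(0,1)$, and the smaller is below $\min(\frac12,2s^2)$. In both cases the larger of the two distances to $\{1,\omega,\bar\omega\}$ lies between $\frac12(1-s^2)$ and $\frac43(1-s^2)$. The maximum of $1-s^2$ over $j$ is $t/(1+t)$. □

In the next two lemmas, $\widehat\Sigma$ in (3.3) may be any symmetric matrix, and $\delta,\kappa$ any positive numbers, such that

$$\gamma\|Z_{11}\|\le\delta<1,\qquad \Sigma\preceq\widehat\Sigma\preceq\kappa\Sigma.\tag{3.6}$$

Take $\Phi=VA\Delta$ with $\Delta=\operatorname{diag}(\gamma^{-1/2}I,\widehat\Sigma^{1/2})$. Then $F_1=(I;0)$. With $E=F_2F_2^\top=\Delta^{-1}Z\Delta^{-1}\succeq0$, we obtain

$$\mathcal T_0=\begin{pmatrix}0&-I&0\\I&I+E_{11}&E_{12}\\0&E_{21}&E_{22}\end{pmatrix},\qquad \|E_{11}\|\le\delta,\qquad \kappa^{-1}I\preceq E_{22}\preceq I .$$

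Semidefiniteness of $E$ gives

$$\|E_{12}y\|^2\le\delta\,y^*E_{22}y.\tag{3.7}$$

**Lemma 3.2.** *Under (3.6), each nonreal eigenvalue of $\mathcal H\widehat{\mathcal P}^{-1}$ is within $7\delta$ of $\omega$ or $\bar\omega$. Each real eigenvalue lies in $[\kappa^{-1},(1-\delta)^{-1}]$.*

*Proof.* Since $E_{22}$ is nonsingular, so is $\mathcal T_0$. Let $(x;y_1;y_2)$ be an eigenvector for $\lambda$. Then $x=-y_1/\lambda$, and with $\mu=\lambda+\lambda^{-1}-1$,

$$\mu y_1=E_{11}y_1+E_{12}y_2,\qquad \lambda y_2=E_{21}y_1+E_{22}y_2.\tag{3.8}$$

Thus $y=(y_1;y_2)\ne0$ satisfies

$$\mu\|y_1\|^2+\lambda\|y_2\|^2=y^*Ey\ge0.\tag{3.9}$$

Suppose $\lambda$ is real. Then (3.9) forces $\lambda>0$, so $\mu\ge1$. Eliminating $y_1$ shows that $y_2\neq0$ and

$$\lambda\|y_2\|^2=y_2^*E_{22}y_2+y_2^*E_{21}(\mu I-E_{11})^{-1}E_{12}y_2 .$$

By (3.7), the last term lies between $0$ and $\frac{\delta}{1-\delta}\,y_2^*E_{22}y_2$. This gives the stated interval.

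Suppose $\operatorname{Im}\lambda>0$. Then $y_1\ne0$, because $E_{22}$ is symmetric. Normalize $\|y_1\|=1$. The imaginary part of (3.9) gives $s:=\|y_2\|^2=|\lambda|^{-2}-1$, so $|\lambda|\le1$.

Let $c=y_1^*E_{12}y_2$. The second equation in (3.8) yields $y_2^*E_{22}y_2\le|\lambda|s+|c|$. By (3.7), $|c|^2\le\delta(|\lambda|s+|c|)$, whence $|c|\le\delta+\sqrt{\delta|\lambda|s}$. The first equation gives $|\mu|\le\delta+|c|$.

Put $r=|\lambda-\omega|$. Since $|\lambda|^3s\le2(1-|\lambda|)\le2r$,

$$\tfrac{\sqrt3}2\,r\le|\lambda-\omega||\lambda-\bar\omega|=|\lambda\mu|\le2\delta+\sqrt{2\delta r}.$$

This inequality fails for $r\ge7\delta$. The lower half-plane follows by conjugation. □

Eigenvalues alone do not bound GMRES residuals, so a further argument is needed. For $r=(r';r'')$, partitioned like $\widehat{\mathcal P}$, define

$$\|r\|_*^2=\|\mathcal D^{-1}r\|^2=r'^\top A_p^{-1}r'+r''^\top\widehat S^{-1}r''.$$

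Right-preconditioned GMRES in this norm is ordinary GMRES applied to $\mathcal T$.

We use the Chebyshev residual polynomial of an interval $[a,b]\subset(0,\infty)$; see [12, Chapter 6]. It is $t_j(z)=\mathcal C_j(x(z))/\mathcal C_j(x(0))$, where $\mathcal C_j$ is the Chebyshev polynomial of degree $j$ and $x(z)=(2z-a-b)/(b-a)$. Its denominator satisfies

$$|\mathcal C_j(x(0))|^{-1}\le2\Big(\frac{\sqrt{b/a}-1}{\sqrt{b/a}+1}\Big)^j.$$

**Lemma 3.3.** *Assume (3.6) with $\delta\le10^{-4}$. For each $j\ge0$ there is a real polynomial $P_j$ of degree $4j+1$ with $P_j(0)=1$ and*

$$\|P_j(\mathcal T)\|\le48\rho^j,\qquad\rho=\frac{\sqrt{3\kappa/2}-1}{\sqrt{3\kappa/2}+1}.$$

*The polynomial depends only on $j$ and $\kappa$.*

*Proof.* Let $\mathcal T_\circ$ be $\mathcal T_0$ with $E_{11},E_{12},E_{21}$ set to zero. Then $\|\mathcal T_0-\mathcal T_\circ\|\le\delta+\sqrt\delta\le0.0101$. The matrix $\left(\begin{smallmatrix}0&-1\\1&1\end{smallmatrix}\right)$ has eigenvalues $\omega,\bar\omega$ and an eigenvector matrix of condition number $\sqrt3$.

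For $r\le\frac25$, let $\Gamma_r$ consist of the two circles of radius $r$ about $\omega$ and $\bar\omega$. On $\Gamma_r$ we have $\|(z-\mathcal T_\circ)^{-1}\|\le\sqrt3/r$. A Neumann series gives

$$\|(z-\mathcal T_0)^{-1}\|\le80\ \text{ on }\Gamma_{1/25},\qquad \|(z-\mathcal T_0)^{-1}-(z-\mathcal T_\circ)^{-1}\|\le\tfrac14\ \text{ on }\Gamma_{2/5}.$$

By Lemma 3.2, both contours enclose exactly the nonreal eigenvalues of $\mathcal T_0$. Let $\Pi$ be the corresponding spectral projector. Integrating over the two contours gives, for every polynomial $P$,

$$\|P(\mathcal T_0)\Pi\|\le6.4\max_{\Gamma_{1/25}}|P|,\qquad \|\Pi-\operatorname{diag}(I,I,0)\|\le\tfrac15 .$$

Let $\mathcal J=\operatorname{diag}(-I,I,I)$, so that $\mathcal J\mathcal T_0$ is symmetric. For $w\in\ker\Pi$, the last estimate implies $\frac{23}{25}\|w\|^2\le w^*\mathcal Jw\le\|w\|^2$. Thus $\mathcal J$ defines an inner product on $\ker\Pi$ in which $\mathcal T_0$ is self-adjoint, with spectrum in $\mathcal I=[\kappa^{-1},\frac32]$. As $\|I-\Pi\|\le\frac65$, we get $\|P(\mathcal T_0)(I-\Pi)\|\le1.3\max_{\mathcal I}|P|$. Therefore

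$$\|P(\mathcal T_0)\|\le8\max_{\mathcal I\cup\Gamma_{1/25}}|P|.\tag{3.10}$$

Let $q(z)=(1-z)(1-z+z^2)$, and let $t_j$ be the Chebyshev residual polynomial of $\mathcal I$. On $[0,\frac32]$, $q$ decreases from $1$ to $-\frac78$. On $\Gamma_{1/25}$ we have $|q|\le0.074<\frac1{11}$ and $|x(z)|\le5$. The three-term recurrence gives $|\mathcal C_j(x)|\le(2|x|+1)^j\le11^j$ there. Hence $|q^jt_j|\le2\rho^j$ on $\mathcal I\cup\Gamma_{1/25}$.

Take $P_j=(1-z)q^jt_j$. The range of $I-\mathcal T$ lies in the subspace on which $\mathcal T$ acts as $\mathcal T_0$. Also $\|I-\mathcal T\|\le3$, by (3.5) and $\|F\|^2\le1.0101$. The claim follows from (3.10). □

### 3.2. Estimates for the transport problem

It remains to verify (3.6) uniformly and to find the size of $Z_s$. Put

$$\sigma=1+4\ell,\qquad\beta=4+2d\nu^2,\qquad R=(\sigma I+n\Lambda)^{-1},\qquad\mathcal E(g)=\langle Rg,g\rangle .$$

The operator $\mathcal X_k$ is not small in norm. The next lemma shows that its effect on the energy $\mathcal E(g)$ is nevertheless only $O(\|g\|^2/n)$.

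**Lemma 3.4.** *For every vector field $g$ and every $k$,*

$$|\langle R\mathcal X_kg,g\rangle|\le3\eta\|g\|\|Rg\|,\qquad \mathcal E(\mathcal X_kg)\le\frac{2d\nu^2+1}{n}\|g\|^2 .$$

*Proof.* We drop the index $k$ and put $v=Rg$, so that $g=\sigma v+n\Lambda v$. Let "avg" denote the average over the $4d^2$ ordered pairs $a,a'\in\{\pm e_1,\dots,\pm e_d\}$. Set $e=a+a'$ and $\partial_e=\mathsf T_e-I$. Then

$$\Lambda=\tfrac12\operatorname{avg}\partial_e^\top\partial_e,\qquad\|[\mathsf T_e,m_j]\|\le2Lh .$$

Since $\partial_e(m_jv)=m_j\partial_ev+[\mathsf T_e,m_j]v$,

$$\langle X\Lambda v,v\rangle=\frac\tau2\operatorname{avg}\sum_j\Big(\langle m_jD_j\partial_ev,\partial_ev\rangle+\langle D_j\partial_ev,[\mathsf T_e,m_j]v\rangle\Big).$$

By (2.4), the first terms contribute at most $\frac\eta2\langle\Lambda v,v\rangle$ in modulus. By (2.2),

$$\operatorname{avg}h^2\|\nabla\partial_ev\|^2=2h^2\|\nabla\Lambda^{1/2}v\|^2\le2d\|\Lambda v\|^2.$$

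By the Cauchy–Schwarz inequality, the second terms therefore contribute at most $\sqrt2\,\eta\|v\|\|\Lambda v\|$. Together with (2.5) and $\|n\Lambda v\|\le\|g\|$, this gives

$$|\langle\mathcal Xg,v\rangle|\le\tfrac\eta2\langle g,v\rangle+\sqrt2\,\eta\|g\|\|v\|+\eta\|g\|\|v\|\le3\eta\|g\|\|v\|.$$

For the second estimate, write $Xg_i=-\tau\nabla^\top(mg_i)-\tau\sum_j[D_j,m_j]g_i$. By (2.2), $\|R^{1/2}\nabla^\top\|^2\le d/(nh^2)$. Therefore

$$\mathcal E(\mathcal Xg)^{1/2}\le\big(\nu\sqrt{d/n}+2\eta/\sqrt\sigma\big)\|g\|.$$

Square this and use $8n\eta^2/\sigma=8\eta\ell/\sigma\le2\eta\le1$. □

The following two-sided bound is the central estimate of the paper.

**Lemma 3.5.** *Let $A^\top p=(0;\phi)$ with $\phi\in\mathbb R^N$, and let $c_-=[\sigma(\beta+1)]^{-1}$. Then*

$$c_-\langle K\phi,\phi\rangle\le\frac1n\sum_{k=1}^n\|\nabla p^k\|^2\le c_+\langle K\phi,\phi\rangle .$$

*Proof.* Put $g^k=\nabla p^k$. By (2.3), $(I-\mathcal X_n)g^n=\nabla\phi$ and $(I-\mathcal X_k)g^k=Mg^{k+1}$ for $k<n$. Define

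$$a_k=\mathcal E\big((I-\mathcal X_k)g^k\big),\qquad a_0=\mathcal E(Mg^1),\qquad b_k=\tfrac1n\|g^k\|^2 .$$

Then $a_{k-1}=\mathcal E(Mg^k)$ for $1\le k\le n$, and

$$\sigma^{-1}\langle K\phi,\phi\rangle\le a_n\le\langle K\phi,\phi\rangle.\tag{3.11}$$

From $nR\Lambda=I-\sigma R$ we obtain

$$\mathcal E(g^k)-a_{k-1}=\langle R\Lambda g^k,g^k\rangle=b_k-\tfrac\sigma n\mathcal E(g^k).\tag{3.12}$$

Expanding $a_k$ now yields

$$a_k-a_{k-1}=b_k-\tfrac\sigma n\mathcal E(g^k)-2\langle R\mathcal X_kg^k,g^k\rangle+\mathcal E(\mathcal X_kg^k).\tag{3.13}$$

*Lower bound.* Apply Lemma 3.4 with $\|Rg\|\le\|g\|/\sigma$ and $\ell/\sigma\le\frac14$. This gives

$$a_k-a_{k-1}\le\big(1+\tfrac32+2d\nu^2+1\big)b_k\le\beta b_k.\tag{3.14}$$

Choose $j$ with $b_j$ minimal. Then $a_{j-1}\le\|g^j\|^2=nb_j\le\sum_kb_k$. Summing (3.14) from $j$ to $n$ gives $a_n\le(\beta+1)\sum_kb_k$. The lower bound follows from (3.11).

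*Upper bound.* Lemma 3.4, the bound $\|Rg\|^2\le\mathcal E(g)/\sigma$ and Young's inequality give

$$2|\langle R\mathcal X_kg^k,g^k\rangle|\le\tfrac12b_k+\frac{18\ell^2}{n\sigma}\mathcal E(g^k).$$

Let $\xi=1+9\ell$, so that $\sigma+18\ell^2/\sigma\le\xi$. By (3.12), $\mathcal E(g^k)\le a_{k-1}+b_k$. Hence (3.13) implies

$$a_k\ge\Big(1-\frac\xi n\Big)a_{k-1}+\Big(\frac12-\frac\xi n\Big)b_k .$$

If $n\ge4\xi$, iteration gives

$$a_n\ge\tfrac14(1-\xi/n)^n\sum_kb_k\ge\tfrac14e^{-4\xi/3}\sum_kb_k.$$

Since $4e^{4\xi/3}\le16e^{12\ell}$, the claim follows from (3.11).

If $n<4\xi$, use (2.6) and $\nabla^\top\nabla\preceq(1+n)K$ to obtain

$$\sum_kb_k\le e^{6\ell}\|\nabla\phi\|^2\le(5+36\ell)e^{6\ell}\langle K\phi,\phi\rangle\le16e^{12\ell}\langle K\phi,\phi\rangle.\qquad\square$$

We next identify the scale of the perturbation. Define

$$\gamma_0=\frac{\alpha h^{d+2}}{d\,u_+e^{2\ell}}.\tag{3.15}$$

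**Lemma 3.6.** *We have $\|Z_s\|\le\|Z_{11}\|\le1/\gamma_0$. Moreover, there are uniform constants $c_1>0$ and $n_0$ such that $\|Z_s\|\ge c_1/\gamma_0$ whenever $n_0\le n\le(n_x/2\pi)^2$.*

*Proof.* Clearly $0\preceq Z_s\preceq Z_{11}$. Let $A^\top p=f$, and suppose first that only the block $f^j$ is nonzero. Then $p^k=0$ for $k>j$. Put $q^j=f^j$ and $q^{k-1}=Mp^k$ for $1\le k\le j$. By (2.6),

$$\langle\Lambda p^k,p^k\rangle=\|p^k\|^2-\|q^{k-1}\|^2\le e^{2\eta}\|q^k\|^2-\|q^{k-1}\|^2 .$$

Multiply by $e^{2\eta(k-1)}$ and sum. With (2.2), this gives $\sum_k\|\nabla p^k\|^2\le dh^{-2}e^{2\ell}\|f^j\|^2$. For general $f$, superposition and the Cauchy–Schwarz inequality give

$$\sum_k\|\nabla p^k\|^2\le ndh^{-2}e^{2\ell}\|f\|^2 .$$

Taking $f^n=0$ in (3.2) proves $\|Z_{11}\|\le1/\gamma_0$.

For the lower bound, we construct a large density variation that vanishes at the final time and has small control cost. Set

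$$c=[2\beta(\sigma+4)e^{6\ell}]^{-1},\qquad n_0=2/c,\qquad J=\lfloor cn\rfloor .$$

Then $\max(2,cn/2)\le J\le n$.

*Step 1: an adjoint mode that survives $J$ steps.* Since $2\pi/n_x\le n^{-1/2}$, there is a grid frequency $\theta\in[n^{-1/2},2n^{-1/2}]\subset(0,1]$. Let $\psi(x)=\cos(\theta x_1/h)$. This is an eigenvector of $\Lambda$ with eigenvalue at most $\theta^2\le4/n$. Hence

$$\mathcal E(\nabla\psi)\ge\frac{\|\nabla\psi\|^2}{\sigma+4},\qquad\|\nabla\psi\|^2=\frac{\sin^2\theta}{h^2}\|\psi\|^2\ge\frac{\|\psi\|^2}{2nh^2}.$$

Solve $C_J^\top p^J=\psi$ and $C_k^\top p^k=Mp^{k+1}$ for $k<J$, and put $z=\nabla p^1$. Inequality (3.14) applies for $1\le k\le J$, with $a_J=\mathcal E(\nabla\psi)$ and $b_k\le e^{6\ell}\|\nabla\psi\|^2/n$. Thus

$$\|z\|^2\ge a_0\ge a_J-c\beta e^{6\ell}\|\nabla\psi\|^2\ge\frac{\|\psi\|^2}{4(\sigma+4)nh^2}.$$

*Step 2: a forward solution.* Solve $C_1y^1=\nabla^\top z$ and $C_ky^k=My^{k-1}$ for $k\ge2$. The quantity $\langle C_ky^k,p^k\rangle$ is the same for all $k\le J$, so $\langle y^J,\psi\rangle=\|z\|^2$. By (2.6) and Step 1,

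$$\|y^k\|^2\ge e^{-2\ell}\|y^J\|^2\ge\frac{e^{-2\ell}\|z\|^2}{4(\sigma+4)nh^2},\qquad k\le J .$$

Transposing (2.3) shows that $C_ky^k=\nabla^\top z^k$, where $z^1=z$ and $z^{k+1}=M(I-\mathcal X_k)^{-\top}z^k$. In particular, $\|z^k\|\le e^{3\ell}\|z\|$.

*Step 3: a cutoff in time.* Let $\chi_k=\max(0,\min(k,J-k))$, and put

$$w^k=\chi_ky^k,\qquad v^k=\frac{\chi_k-\chi_{k-1}}{\tau u^k}\,z^k .$$

Then $Aw+Gv=0$ and $w^n=0$. Since $\sum_k\chi_k^2\ge J^3/16$,

$$\|w\|^2\ge\frac{J^3e^{-2\ell}\|z\|^2}{64(\sigma+4)nh^2},\qquad v^\top Wv\le\frac{\alpha nh^dJe^{6\ell}}{u_-}\|z\|^2 .$$

For any $\phi$, let $f=w+(0;\phi)$. Then

$$\|w\|^2=f^\top w=-f^\top A^{-1}Gv\le(f^\top Zf)^{1/2}(v^\top Wv)^{1/2}.$$

The minimum of $f^\top Zf$ over $\phi$ is at most $\|Z_s\|\|w\|^2$. It follows that

$$\|Z_s\|\ge\frac{\|w\|^2}{v^\top Wv}\ge\frac{c^2e^{-8\ell}}{256(\sigma+4)}\cdot\frac{u_-}{\alpha h^{d+2}},$$

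which is a uniform multiple of $1/\gamma_0$. □

### 3.3. Uniform clustering and convergence

We can now state the main result.

**Theorem 3.7.** *Assume (A1)–(A3), and let $\alpha,\gamma>0$. Define $\widehat{\mathcal P}$ by (3.3)–(3.4) and $\gamma_0$ by (3.15), and put*

$$\delta=\frac{\gamma}{\gamma_0},\qquad\kappa=16e^{12\ell}(1+4\ell)(5+2d\nu^2)\frac{u_+}{u_-}.$$

*(i) Every eigenvalue of $\mathcal H\mathcal P^{-1}$ is within $\frac43\delta/(1+\delta)$ of $\{1,\omega,\bar\omega\}$.*

*(ii) There are uniform constants $c_1>0$ and $n_0$ with the following property. If $n_0\le n\le(n_x/2\pi)^2$, some eigenvalue of $\mathcal H\mathcal P^{-1}$ has distance at least $\frac12c_1\delta/(1+c_1\delta)$ from $\{1,\omega,\bar\omega\}$. If in addition $c_1\delta>3$, there is an eigenvalue in $(0,2/(c_1\delta))$.*

*(iii) If $\delta<1$, the nonreal eigenvalues of $\mathcal H\widehat{\mathcal P}^{-1}$ are within $7\delta$ of $\omega$ or $\bar\omega$, and the real ones lie in $[\kappa^{-1},(1-\delta)^{-1}]$.*

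*(iv) If $\delta\le10^{-4}$, the residuals of GMRES in the norm $\|\cdot\|_*$, right-preconditioned by $\widehat{\mathcal P}$, satisfy*

$$\|r_{4j+1}\|_*\le48\left(\frac{\sqrt{3\kappa/2}-1}{\sqrt{3\kappa/2}+1}\right)^{j}\|r_0\|_*,\qquad j\ge0 .$$

*Proof.* Parts (i) and (ii) follow from Lemmas 3.1 and 3.6. By (3.2), (A1) and Lemma 3.5,

$$h^{-d}\Big(I+\frac{c_-u_-}\alpha K\Big)\preceq\Sigma\preceq\widehat\Sigma .$$

Since $\kappa=c_+u_+/(c_-u_-)$, this gives $\Sigma\preceq\widehat\Sigma\preceq\kappa\Sigma$. Lemma 3.6 gives $\gamma\|Z_{11}\|\le\delta$. Thus (3.6) holds when $\delta<1$. Part (iii) is now Lemma 3.2, and part (iv) follows from Lemma 3.3 and the minimal residual property of GMRES. □

Letting $\gamma\to0^+$ in part (i) recovers the limit in [2, Theorem 5.2]. Part (ii) shows that this limit is not uniform in the grid. Its hypothesis holds on all sufficiently fine grids with $n$ proportional to $n_x$. On such grids the spectrum of $\mathcal H\mathcal P^{-1}$ stays away from zero if and only if $\gamma=O(\gamma_0)$. For example, with $\alpha$ fixed, the mass matrix scaling $\gamma=\tau h^d$ leaves an eigenvalue of size $O(h)$.

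For GMRES in the Euclidean norm, part (iv) holds with the additional factor $\|\mathcal D\|\|\mathcal D^{-1}\|$. This factor is not uniform, but it enters the iteration count only through its logarithm.

### 3.4. Applying the preconditioner

A few more time sweeps contract the real interval in Theorem 3.7(iii) to a cluster at $1$.

**Corollary 3.8.** *Assume (A1)–(A3), $0<\varepsilon<1$ and $\gamma\le\varepsilon\gamma_0/7$. There is a choice of $\widehat\Sigma$ in (3.3) for which every eigenvalue of $\mathcal H\widehat{\mathcal P}^{-1}$ is within $\varepsilon$ of $\{1,\omega,\bar\omega\}$. Applying $\widehat{\mathcal P}^{-1}$ then takes $O(\sqrt\kappa\log(2/\varepsilon))$ solves with $A$ and $A^\top$, sparse products and spatial FFTs.*

*Proof.* Take a Chebyshev residual polynomial $t$ of degree $O(\sqrt\kappa\log(2/\varepsilon))$ with $|t|\le\varepsilon/2$ on $[\kappa^{-1},1]$. With $\widehat\Sigma$ from (3.4), define the symmetric matrix

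$$\widehat\Sigma_\varepsilon^{-1}=(1+\varepsilon/2)^{-1}\big(I-t(\widehat\Sigma^{-1}\Sigma)\big)\Sigma^{-1}.$$

Since $t(0)=1$, its application involves only products with $\widehat\Sigma^{-1}$ and $\Sigma$. Each product with $\Sigma$ needs one solve with $A^\top$ and one with $A$. The eigenvalues of $\widehat\Sigma_\varepsilon^{-1}\Sigma$ lie in $[1-\varepsilon,1]$. Apply Lemma 3.2 to $\widehat\Sigma_\varepsilon$ with $\delta=\varepsilon/7$. □

A solve with $A$ still involves the implicit steps $C_k$. Solving all of them iteratively to a grid-dependent tolerance would add a logarithmic factor to the cost. We avoid it by tightening the tolerance only as the final time approaches. The next lemma justifies this. From here on, $C$ denotes uniform constants.

**Lemma 3.9.** *If $A^\top p=f$, then*

$$\sum_{k=1}^n\frac{n-k+1}{n}\|X_k^2p^k\|^2\le C\Big(\frac{h^2}{n}\sum_{k=1}^n\|\nabla p^k\|^2+\sum_{k<n}\|f^k\|^2\Big).$$

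*Proof.* Put $g^k=\nabla p^k$ and $s_k=\langle\Lambda g^k,g^k\rangle$. For $k<n$ we have $(I-\mathcal X_k)g^k=Mg^{k+1}+\nabla f^k$. By (2.2),

$$2\langle Mg^{k+1},\nabla f^k\rangle\le\tfrac12s_{k+1}+2dh^{-2}\|f^k\|^2,\qquad \|\nabla f^k\|^2\le dh^{-2}\|f^k\|^2.$$

By (2.5), $\|(I-\mathcal X_k)g^k\|^2\ge(1-3\eta)\|g^k\|^2$. Since $\|Mg^{k+1}\|^2=\|g^{k+1}\|^2-s_{k+1}$, it follows that

$$\tfrac12s_{k+1}\le\|g^{k+1}\|^2-\|g^k\|^2+3\eta\|g^k\|^2+3dh^{-2}\|f^k\|^2 .$$

Sum over $k<j$, add $\frac12s_1\le\|g^1\|^2$, and average over $j=1,\dots,n$. The result is

$$\frac12\sum_k\frac{n-k+1}ns_k\le\frac{1+3\ell}n\sum_k\|g^k\|^2+\frac{3d}{h^2}\sum_{k<n}\|f^k\|^2 .$$

Finally, (2.2), (2.3) and (2.5) give

$$\|X_k^2p^k\|\le\nu h\|\mathcal X_kg^k\|\le\nu h\big(\nu\sqrt{ds_k}+\eta\|g^k\|\big).$$

Combine the last two inequalities, using $\eta^2\le\ell^2/n$. □

**Theorem 3.10.** *Assume (A1)–(A3) and $0<\alpha\le u_+h^{-2}$, and take $\gamma=10^{-4}\gamma_0$. Let $0<\varepsilon\le\frac12$. Restarted GMRES, with a uniform restart length and the inexact version of $\widehat{\mathcal P}$ constructed below, reduces $\|r\|_*$ by the factor $\varepsilon$ in at most*

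$$C\,(n+\log N)\,N\log(1/\varepsilon)$$

*arithmetic operations. If $n\ge\log N$, this is linear in the number of unknowns.*

*Proof.* The symmetric part of $C_k$ is at least $\frac56I$, and $\|I-C_k\|\le\sqrt d\,\nu$. With $\theta=\frac56(1+\sqrt d\,\nu)^{-2}$, we therefore have

$$\|I-\theta C_k\|\le q:=(1-\tfrac56\theta)^{1/2}<1 .$$

Define $\widetilde C_k^{-1}b$ by $j_k$ Richardson steps $y\leftarrow y+\theta(b-C_ky)$, started from $y=(2I-C_k)b$. Then

$$\widetilde C_k^{-1}=C_k^{-1}(I-\Theta_k),\qquad\Theta_k=(I-C_k)^2(I-\theta C_k)^{j_k}.$$

Once $d\nu^2q^{j_k}\le\frac12$, this matrix is invertible, and

$$\widetilde C_k-C_k=(I-C_k)^2\,\Xi_k,\qquad \Xi_k=(I-\theta C_k)^{j_k}(I-\Theta_k)^{-1}C_k,\qquad\|\Xi_k\|\le Cq^{j_k}.$$

Let $\vartheta\in(0,1)$ be a number fixed below. We can choose $j_k\ge1$ so that

$$\|\Xi_k\|^2\le\vartheta^2\,\frac{n-k+1}n,\qquad j_k\le C\Big(1+\log\frac1\vartheta+\log\frac n{n-k+1}\Big).$$

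Since $\sum_{i=1}^n\log(n/i)\le n$,

$$\sum_kj_k\le Cn\big(1+\log(1/\vartheta)\big).\tag{3.16}$$

Let $\widetilde A$ be $A$ with diagonal blocks $\widetilde C_k$, and put $\widetilde\Phi=V\widetilde A\Delta$. The inexact preconditioner uses $\widetilde\Phi\widetilde\Phi^\top$ in place of $\widehat S=\Phi\Phi^\top$. We claim that

$$\|\Phi^{-1}\widetilde\Phi-I\|\le C\vartheta.\tag{3.17}$$

Take a unit vector $\varphi$, and let $f=\Delta^{-1}\varphi$ and $p=A^{-\top}f$. Then $\sum_{k<n}\|f^k\|^2\le\gamma$ and $f^\top Zf=\varphi^\top E\varphi\le2$. By (3.2) and the choice of $\gamma$,

$$\frac{h^2}n\sum_k\|\nabla p^k\|^2\le\frac{2\alpha h^{d+2}}{u_-}\le C\gamma .$$

The $k$th block of $(\widetilde A-A)^\top p$ is $\Xi_k^\top X_k^2p^k$. Lemma 3.9 therefore gives $\|(\widetilde A-A)^\top p\|^2\le C\vartheta^2\gamma$. Moreover, $\|K\|\le d/(nh^2)$ and $\alpha h^2\le u_+$ imply $\gamma\|\widehat\Sigma\|\le1+c_+$, so $\|\Delta\|^2\le C/\gamma$. Since

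$$(\Phi^{-1}\widetilde\Phi-I)^\top\varphi=\Delta(\widetilde A-A)^\top p,$$

the claim (3.17) follows.

The new scaled matrix $\widetilde{\mathcal T}$ is given by (3.5) with $F$ replaced by $(\Phi^{-1}\widetilde\Phi)^{-1}F$. Hence $\|\widetilde{\mathcal T}-\mathcal T\|\le C\vartheta$ for small $\vartheta$.

By Lemma 3.3, fix a polynomial $P$, depending only on $\kappa$, with $P(0)=1$ and $\|P(\mathcal T)\|\le\frac14$. As $\|\mathcal T\|\le4$, there is a uniform $\vartheta$ for which $\|P(\widetilde{\mathcal T})\|\le\frac12$ and the left side of (3.17) is at most $\frac12$. GMRES applied to $\widetilde{\mathcal T}$ and restarted every $\deg P$ steps then at least halves the residual in each cycle. It does so in a norm that is within a factor $2$ of $\|\cdot\|_*$.

Each step needs a bounded number of vector operations, sparse products, and applications of $\widetilde A^{-1}$, $\widetilde A^{-\top}$ and $\Delta^{-1}$. By (3.16), these cost at most $C(nN+N\log N)$ operations. □

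## 4. Conclusions

At iterates satisfying (A1)–(A3), the three-point limit of [2] is governed by the ratio $\gamma/\gamma_0$, with $\gamma_0$ proportional to $\alpha h^{d+2}$. On the grids specified in Theorem 3.7(ii), this scale cannot be improved. The ill-conditioning of $S$ for such small $\gamma$ is removed by factoring out the forward operator, which leaves a single final-time block that is uniformly equivalent to a Fourier multiplier. For these iterates, Theorem 3.10 supplies the scalable solver sought in [2].

The results concern one Gauss–Newton system at a time, in exact arithmetic. The assumptions can be checked at a given iterate in linear time, but we do not prove that they persist along the nonlinear iteration. The bound on $\kappa$ grows with the density contrast and the Courant number, and exponentially with $LT$, so vanishing densities are not covered. The constants have not been optimized, and we report no numerical experiments.
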